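# A sharp threshold for the existence of the maximum likelihood estimator in networks of stochastic neurons with variable-length memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many time bins $T$ must be recorded from $N$ stochastic neurons with variable-length memory before the maximum likelihood estimator of their synaptic weights exists. For every network with bounded total input per neuron, the answer is of order $N$. For an arbitrary finite circuit weakly coupled to a large recurrent background, we prove a sharp transition in $N/T$ and give a variational formula for its location. The memory enters this formula through isotonic regression on the interspike intervals, which makes the threshold of an unconnected neuron explicit. The threshold of a neuron also depends on its outgoing synapses, although these do not appear in its likelihood. As a consequence, there is an interval of values of $N/T$ in which neighborhood selection by leave-one-out refitting reverses a synapse with probability tending to one.

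## 1. Introduction

Large recordings bring a statistical difficulty with them: each neuron added to the sample adds a parameter to the description of every other neuron. The number of unknown weights can then be comparable to the number of useful observations. Before asking whether an estimate is accurate, one has to ask whether the recording determines an estimate at all.

We study this question for the interacting chains with variable-length memory of Galves and Löcherbach (2013), in which a neuron integrates its input only since its last spike. Estimation of the interaction graph of such systems has been studied by Duarte et al. (2019) and De Santis et al. (2022), among others. Ferreira et al. (2024) consider a version with logistic spiking rate. They estimate the weights by maximum likelihood (ML), viewed as one logistic regression per neuron, and select neighbors by measuring how the fitted probabilities change when a neuron is left out. Their results concern fixed $N$ and $T\to\infty$, and take the existence of the estimator for granted.

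For ordinary logistic regression, existence is well understood. It fails exactly when the data can be separated by a hyperplane (Albert and Anderson, 1984). With fair-coin responses independent of the covariates, the transition occurs at two observations per parameter (Cover, 1965). Candès and Sur (2020) located it for independent Gaussian covariates and any signal strength, and Chardon et al. (2024) gave finite-sample conditions, up to constant or logarithmic factors, for more general independent designs. Mallory et al. (2025) obtained the asymptotic risk of penalized logistic regression for certain dependent designs. Separability is also the storage capacity problem of neural modeling, studied by statistical mechanics and by simulation for the perceptron (Gardner, 1988) and for integrate-and-fire neurons (Rubin et al., 2010; Memmesheimer et al., 2014).

These results do not cover a network with variable-length memory. Here the covariates are partial sums over windows whose endpoints are the responses themselves. Moreover, the responses act on future covariates through synapses. Both features turn out to change the threshold, and to our knowledge no sharp threshold was known in this setting.

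In this paper, we show that a recording length of order $N$ is necessary and sufficient for every network with bounded total input (Theorem 1). We then locate the transition for a circuit weakly coupled to a recurrent background (Theorem 2). We compute it for an unconnected neuron and show that a single outgoing synapse moves it (Theorem 3). Finally, we describe the effect on neighborhood selection (Theorem 4).

The form of our variational formula follows Amelunxen et al. (2014) and Candès and Sur (2020). The relation between random walks and monotone cones appears in Kabluchko et al. (2017), and we evaluate the formula with identities of Soloff et al. (2019). The passage from Gaussian to binary entries adapts the method of Oymak and Tropp (2018).

Section 2 discusses the experimental significance. Sections 3 and 4 fix the notation and the model. Section 5 contains the results on the weight estimator and Section 6 the result on neighborhood selection. The proofs are in Section 7, and Section 8 concludes.

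## 2. Experimental significance

Consider neurons firing at 10 Hz and recorded in bins of 1 ms. Two bins per parameter would suggest that 2 seconds suffice to fit 1000 neurons. In the limit of weak coupling and long memory, our formula gives about 22 seconds. The reason is that a silent stretch of $\ell$ bins constrains the weights like roughly $\log\ell$ equations.

An optimizer stopped after finitely many steps returns numbers even when the likelihood has no maximum. Theorem 4 shows that the connectivity read from the limiting fit can be systematically wrong. A test for separation should therefore precede any interpretation of the fit.

## 3. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x_\pm=\max(\pm x,0)$. The indicator vector of a set $J$ is $\mathbf 1_J$, and $\mathbf 1$ is the vector of ones. The Euclidean projection onto a closed convex cone $D$ is $\Pi_D$. The letters $G,G'$ denote standard Gaussian vectors and $g$ a standard Gaussian variable, independent of everything else. Positive constants $c,C$ may change from line to line and never depend on $N$ or $T$.

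## 4. Neuronal network model

Let $I$ be a set of $N\ge2$ neurons with synaptic weights $\omega_{j\to i}\in\mathbb R$, where $\omega_{i\to i}=0$. Fix a memory bound $K\in\{2,3,\dots\}\cup\{\infty\}$ and a resting spiking probability $p\in(0,1)$. Put
$$q=1-p,\qquad \sigma=\sqrt{pq},\qquad \phi(v)=\frac{pe^v}{q+pe^v}.$$

We set $X_t(i)=1$ if neuron $i$ spikes in bin $t$, and $X_t(i)=0$ otherwise. All neurons spike in bin $0$. The *window* $J^{(i)}_t$ consists of the bins $s$ with $t-K<s<t$ that follow the last spike of $i$ before $t$. Given the past, the neurons spike independently in bin $t$, with probabilities $\phi(v_{t-1}(i))$, where
$$v_{t-1}(i)=2^{-|J_t^{(i)}|}\sum_{j\in I}\omega_{j\to i}\sum_{s\in J_t^{(i)}}X_s(j).\tag{4.1}$$
For $p=1/2$ and finite $K$, this is the model of Ferreira et al. (2024). Since $a2^{-a}\le1/2$ for integers $a\ge0$,
$$|v_{t-1}(i)|\le\tfrac12\sum_j|\omega_{j\to i}|.\tag{4.2}$$

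**Definition 1.** A *circuit* is a finite set $F$ of neurons with arbitrary weights $\omega^F$. A network on $I\supset F$ is an *$\eta$-embedding* of the circuit if the difference $\Delta=\omega-\omega^F$, with $\omega^F$ extended by zero, satisfies
$$\sum_j|\Delta_{j\to k}|\le\eta\quad\text{and}\quad\sum_j|\Delta_{k\to j}|\le\eta\qquad\text{for all }k\in I.$$
We call $I-F$ the *background*.

The background may have any graph, and it may both drive the circuit and be driven by it.

## 5. Existence of the synaptic weights estimator

Fix a postsynaptic neuron $i$ and write $J_t=J_t^{(i)}$. For $R\subset I-\{i\}$, let $X(R)$ be the $T\times|R|$ matrix of spikes in bins $1,\dots,T$. The log-likelihood of $w\in\mathbb R^R$ is
$$\sum_{t=1}^T X_t(i)\log\phi(v^w_{t-1})+(1-X_t(i))\log(1-\phi(v^w_{t-1})),\qquad v^w_{t-1}=2^{-|J_t|}\langle\mathbf 1_{J_t},X(R)w\rangle .$$
We say that the ML estimator *exists* if this function has a unique maximizer. Unless stated otherwise, $R=I-\{i\}$.

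Put $a_t=(1-2X_t(i))\mathbf 1_{J_t}$, and let $D\subset\mathbb R^T$ be the convex cone generated by $a_1,\dots,a_T$. We say that $w$ *errs* in bin $t$ if $\langle a_t,X(R)w\rangle>0$. This means a positive potential without a spike, or a negative potential with one.

The estimator exists if and only if every $w\ne0$ errs somewhere. In that case the log-likelihood is strictly concave and tends to $-\infty$ at infinity. Otherwise it is non-decreasing in some direction.

The sample is *separated* if some $w$ has $\langle a_t,X(R)w\rangle<0$ whenever $J_t\neq\emptyset$. The nonzero $a_t$ are linearly independent, since their supports end in different bins. Hence, by Gordan's alternative,
$$\text{the sample is separated if no nonzero }y\in D\text{ satisfies }X(R)^\top y=0.\tag{5.1}$$

**Theorem 1.** *Suppose that $\max_i\sum_j|\omega_{j\to i}|\le r$. There are constants $C,c>0$, depending only on $r$ and $p$, such that the following holds.*

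1. **(Short recordings).** *If $T\le N$, the ML estimator exists for no neuron.*
2. **(Long recordings).** *With probability at least $1-e^{CN-cT}$, it exists for every neuron.*

To locate the transition, run a circuit $F$ in isolation until the first bin $\tau\ge1$ in which all its neurons spike. We call the trajectory on $\{1,\dots,\tau\}$ a *cycle*. For $i\in F$ and $A\subset F-\{i\}$, let $\mathsf D\subset\mathbb R^\tau$ be the cone generated by $a_1,\dots,a_\tau$. Let $\mathsf V$ be the matrix whose columns are $\mathbf 1$ and the spike trains of $A$ during the cycle.

**Definition 2.** The *threshold* of neuron $i$ with regressors $A$ is
$$\kappa_i(A)=\min_{\theta\in\mathbb R^{1+|A|}}\Phi(\theta),\qquad \Phi(\theta)=\frac{\mathbb E\|\Pi_{\mathsf D}(G+\mathsf V\theta)\|^2}{\mathbb E\tau}.$$
We write $\kappa_i=\kappa_i(F-\{i\})$, and $\kappa_0$ for the threshold of the one-neuron circuit.

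The minimum is attained and lies in $(0,1]$; see Section 7.2.1. The column $\mathbf 1$ appears even though no intercept is fitted, because the mean activity of the background supplies a constant input.

**Theorem 2.** *Fix a circuit $F$, a neuron $i\in F$ and $\alpha>0$. There are $\eta,c,T_0>0$ with the following property. Consider any $\eta$-embedding, any $T\ge T_0$, and any $R=A\cup B$ with $A\subset F-\{i\}$ and $B\subset I-F$. Then, with probability at least $1-e^{-cT}$, the following holds.*

1. **(Existence).** *If $|B|\le(\kappa_i(A)-\alpha)T$, every nonzero $w\in\mathbb R^R$ errs in at least $cT$ bins. In particular, the ML estimator exists.*
2. **(Separation).** *If $|B|\ge(\kappa_i(A)+\alpha)T$, the sample is separated and the ML estimator does not exist.*

The coupling $\eta$ does not have to decrease with $N$. The next theorem evaluates the threshold.

**Theorem 3.** *The thresholds have the following properties.*

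1. **(Explicit value).** *For $K=\infty$,*
$$\kappa_0=pq\log\frac1p+\min_{\lambda\in\mathbb R}\Big\{q^2\lambda^2+p^2\sum_{\ell\ge1}q^\ell\,\mathbb E\Big(\frac g{\sqrt\ell}-\lambda\Big)_+^2\Big\}.\tag{5.2}$$
*In particular, $p(1-p)\log(1/p)\le\kappa_0\le p(1-p/2)\log(1/p)$. For $K=2$ and $p=1/2$, we have $\kappa_0=1/4$.*
2. **(Unconnected neuron).** *If $i$ neither sends nor receives a synapse in the circuit, then $\kappa_i=\kappa_0$.*
3. **(Outgoing synapse).** *Let $F=\{i,j\}$ with $\omega^F_{j\to i}=0$ and $\omega^F_{i\to j}\ne0$. Then $\kappa_i(\emptyset)=\kappa_0$. Moreover, $\kappa_i<\kappa_0$ for $K=\infty$ and for all sufficiently large finite $K$, whereas $\kappa_i=\kappa_0$ for $K=2$.*
4. **(Long memory).** *As $K\to\infty$, every threshold converges to its value for $K=\infty$.*

Theorems 2 and 3 give the threshold for the whole weight matrix. For a background neuron $i$, apply Theorem 2 to the circuit $F\cup\{i\}$, and then take a union bound over neurons. Along embeddings with $\eta\to0$, $T\to\infty$ and $N/T\to\rho$, we obtain
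$$\mathbb P(\text{the ML estimator exists for every neuron})\longrightarrow\begin{cases}1,&\rho<\min\{\kappa_0,\min_{i\in F}\kappa_i\},\\ 0,&\rho>\min\{\kappa_0,\min_{i\in F}\kappa_i\}.\end{cases}$$

For $p=1/2$, numerical evaluation of (5.2) gives $\kappa_0\approx0.2422$, so the transition is at $T\approx4.13N$. For $K=2$ it is at $T=4N$. This is Cover's value, since half of the windows are empty. As $p\to0$, we have $\kappa_0\sim p\log(1/p)$. Thus, for sparse firing and long memory, the estimator starts to exist when the entropy of the recorded spike train, in nats, reaches $N$.

## 6. Interaction neighborhood estimation near the threshold

Let $\hat P_t(R)$ be the fitted spiking probability of $i$ in bin $t$ when the regressors are $R$. We define it as the limit along any sequence of weights whose likelihood tends to the supremum. If the ML estimator exists, this is the usual fitted probability. If the sample is separated, it equals $X_t(i)$ when $J_t\ne\emptyset$, and $p$ otherwise. Only these two cases will be needed.

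With $R=I-\{i\}$, the estimated neighborhood at cutoff $\epsilon$ is
$$\hat{\mathcal V}^{(i,\epsilon)}=\Big\{k\in R:\ \frac1T\sum_{t=1}^T\big|\hat P_t(R-\{k\})-\hat P_t(R)\big|^2>\epsilon\Big\}.$$
This is the procedure of Ferreira et al. (2024) with the weights refitted after each removal, as in their introduction and their Section 9.2.

**Theorem 4.** *Consider the circuit $i\to j$ of Theorem 3(3), with $K$ such that $\kappa_i<\kappa_0$. Fix $\rho>\kappa_i$ with $\rho\neq\kappa_0$. There are $\eta,\epsilon_0>0$ such that, along any sequence of $\eta$-embeddings with $T\to\infty$ and $N/T\to\rho$, the following holds with probability tending to one.*

1. **(Reversal).** *If $\rho<\kappa_0$, then $\hat{\mathcal V}^{(i,\epsilon)}=\{j\}$ for every $\epsilon\in(0,\epsilon_0)$.*
2. **(Empty neighborhood).** *If $\rho>\kappa_0$, then $\hat{\mathcal V}^{(i,\epsilon)}=\emptyset$ for every $\epsilon>0$.*

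The theorem includes the network whose only synapse is $i\to j$. In the first regime, the procedure then reports $j$ as the unique presynaptic neuron of $i$.

## 7. Proofs

We use the following fact twice. Let $\xi_j$ be independent and centered, with variances bounded below and fourth moments bounded above. Then $\zeta=b+\sum_ju_j\xi_j$ satisfies $\mathbb E\zeta^4\le C(\mathbb E\zeta^2)^2$. The Paley–Zygmund inequality gives a constant $c_1>0$ such that
$$\mathbb P\Big(|\zeta|\ge c_1\sqrt{b^2+\|u\|^2}\Big)\ge c_1.\tag{7.1}$$

### 7.1. Proof of Theorem 1

Put $d=N-1$. Since $J_1=\emptyset$, at most $T-1$ of the vectors $X(R)^\top a_t$ are nonzero. Any $d$ vectors of $\mathbb R^d$ lie in a closed half-space through the origin. This proves the first statement.

For the second, we average over small perturbations of $w$, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002). By (4.2), all spiking probabilities lie in $[\delta,1-\delta]$ for some $\delta=\delta(r,p)>0$. Take $c_1$ from (7.1), and put $\beta=c_1\delta^3$ and $a^2=4/(3\beta)$.

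Divide time into $n=\lfloor T/3\rfloor$ disjoint triples $(t-1,t,t+1)$. For $u\in\mathbb R^d$, let $S(u)$ count the triples in which
$$X_{t-1}(i)=1,\qquad X_t(i)=0,\qquad (1-2X_{t+1}(i))\langle u,X_t(R)\rangle\ge a.$$
If $\|u\|\ge a/c_1$, then (7.1) shows that each triple is counted with conditional probability at least $\beta$, given the earlier ones. Hence $\mathbb Ee^{-S(u)}\le e^{-\beta n/2}$.

Suppose that some $w\neq0$ never errs, and scale it to norm $a/c_1+1$. Let $\zeta$ be uniform on $[-d^{-1/2},d^{-1/2}]^d$. In a counted triple we have $J_{t+1}=\{t\}$. A triple can therefore be counted for $w+\zeta$ only if $|\langle\zeta,X_t(R)\rangle|\ge a$. By Chebyshev's inequality, this has probability at most $1/(3a^2)=\beta/4$ over $\zeta$.

The point $w+\zeta$ lies in the shell $\mathcal S=\{a/c_1\le\|u\|\le a/c_1+2\}$. Jensen's inequality thus gives
$$\int_{\mathcal S}e^{-S(u)}\,du\ge(2/\sqrt d)^d\,e^{-\beta n/4}.$$
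The expectation of this integral is at most $(C/\sqrt d)^de^{-\beta n/2}$. By Markov's inequality, such a $w$ exists with probability at most $C^de^{-\beta n/4}$. A union bound over $i$ finishes the proof. ∎

### 7.2. Proof of Theorem 2

We first prove quantitative forms of both statements when the circuit is isolated and the background consists of independent coins. We then show that they survive the coupling. We fix $A$, write $\kappa=\kappa_i(A)$, and assume that $\alpha\le\kappa/2$ and that $T$ is large.

#### 7.2.1. Cycles

By (4.2), the neurons of the isolated circuit all spike together with conditional probability bounded below in every bin. This erases their memory. The trajectory is therefore a sequence of independent copies of the cycle, and $\tau$ has an exponential tail, uniformly in $K$. No window crosses the end of a cycle, so $D$ is the orthogonal product of the cones of the cycles. The last cycle may be incomplete.

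Let $f$ be a function of a cycle with $|f|\le C\tau$, and let $\gamma>0$. Outside an event of probability $e^{-cT}$,
$$\Big|\sum_{\text{complete cycles}}f-T\frac{\mathbb Ef}{\mathbb E\tau}\Big|\le\gamma T\quad\text{and the incomplete cycle has length at most }\gamma T.\tag{7.2}$$
To see this, apply Chernoff's bound to the centered variables $f-\tau\,\mathbb Ef/\mathbb E\tau$, and take a union bound over the number of cycles.

For $\xi\in\{0,1\}^{F-\{i\}}$, we single out two *types* of cycle. In both, the first bin has $i$ silent and the other neurons in state $\xi$.

- Type $(\xi,-)$ has length 2. Its cone contains $-\mathbf 1_{\{1\}}$.
- Type $(\xi,+)$ has length 3, with all neurons silent in the second bin. Its cone contains $+\mathbf 1_{\{1\}}$.

Each type has probability bounded below, uniformly in $K$. The first coordinate of $\mathsf V\theta$ is $\theta(\xi)=\theta_0+\sum_{j\in A}\theta_j\xi_j$, and
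$$\max_\xi|\theta(\xi)|\ge\|\theta\|_\infty/2.\tag{7.3}$$
On type $(\xi,\pm)$ we have $\|\Pi_{\mathsf D}x\|\ge(x_1)_\pm$. Consequently,
$$\Phi(\theta)\ge c\sum_\xi\mathbb E(g+\theta(\xi))^2\ge c(1+\|\theta\|^2).\tag{7.4}$$

Thus $\Phi$ has a minimizer $\theta^*$, and $0<\kappa\le\Phi(0)\le1$. The function $x\mapsto\|\Pi_{\mathsf D}x\|^2$ is convex with gradient $2\Pi_{\mathsf D}x$, and $\langle\Pi_{\mathsf D}x,x\rangle=\|\Pi_{\mathsf D}x\|^2$. Hence $Y=\Pi_{\mathsf D}(G+\mathsf V\theta^*)$ satisfies
$$\mathbb E\mathsf V^\top Y=0,\qquad\mathbb E\langle Y,G\rangle=\mathbb E\|Y\|^2=\kappa\,\mathbb E\tau.\tag{7.5}$$

#### 7.2.2. A comparison inequality

Let $\Xi$ be an $n_1\times n_2$ matrix, with $n_1,n_2\le2T$, whose entries are independent copies of $(\mathrm{Bernoulli}(p)-p)/\sigma$. Fix $M\ge1$ and three nonempty deterministic sets:

- $\mathcal U$, a subset of the unit ball of $\mathbb R^{n_2}$;
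- $\mathcal Y$, a compact subset of $\{y\in\mathbb R^{n_1}:\|y\|\le1,\ \|y\|_\infty\le M/\sqrt T\}$;
- $\mathcal B$, a set of vectors of norm at most $M\sqrt T$ in a subspace of $\mathbb R^{n_1}$ of dimension at most $M$.

Write $u=u'+u''$, where $u'$ keeps the coordinates of modulus greater than $T^{-3/8}$. Define
$$h(x)=\max_{y\in\mathcal Y}\langle y,x\rangle,\qquad\bar h(u,b)=\mathbb E\,h(\Xi u'+\|u''\|G+b),\qquad\operatorname{wd}(\mathcal U)=\mathbb E\sup_{u\in\mathcal U}\langle G',u\rangle_+ .$$

**Lemma 1.** *For every $\gamma>0$ and all large $T$, with probability at least $1-e^{-cT}$,*
$$h(\Xi u+b)\ge\bar h(u,b)-\min\{\operatorname{wd}(\mathcal U),\|u''\|\sqrt{n_2}\}-\gamma\sqrt T\qquad\text{for all }u\in\mathcal U,\ b\in\mathcal B.$$
*The constant $c$ and the lower bound on $T$ depend only on $p,M,\gamma$.*

*Proof.* The vector $u'$ has at most $T^{3/4}$ nonzero coordinates. We can therefore partition $\mathcal U\times\mathcal B$ into $\exp(O(T^{3/4}\log T))$ cells, on each of which the support $S$ of $u'$ is constant and $u'$, $\|u''\|$ and $b$ vary by at most $1/T$.

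Fix a cell and a member $(u_0,b_0)$. Let $\mathcal Z$ be the closure of the set of vectors $u''$ occurring in the cell, and put
$$f(\Xi)=\min_{z\in\mathcal Z}h(\Xi(u_0'+z)+b_0).$$
Since $\|\Xi\|\le CT$, throughout the cell we have $h(\Xi u+b)\ge f(\Xi)-O(1)$ and $\bar h(u,b)=\bar h(u_0,b_0)+O(1)$.

*Concentration.* Let $z^*$ attain the minimum. Changing entry $(k,l)$ of $\Xi$ raises $f$ by at most $M|(u_0'+z^*)_l|/(\sigma\sqrt T)$. The squares of these bounds sum to at most $\nu=4M^2/\sigma^2$. For a function of independent variables with this property, $\mathbb P(f\le\mathbb Ef-x)\le e^{-x^2/(2\nu)}$ (Boucheron et al., 2013, Theorem 6.7, applied to $-f$). Thus, with probability at least $1-e^{-cT}$, we have $f\ge\mathbb Ef-\gamma\sqrt T/2$ in all cells simultaneously.

*Gaussian replacement.* We claim that replacing the columns outside $S$ by standard Gaussian columns changes $\mathbb Ef$ by $o(\sqrt T)$. Replace $\mathcal Z$ and $\mathcal Y$ by $1/T$-nets, at an expected cost of $O(1)$. The nets have $\exp(O(T\log T))$ points. With $\beta=\sqrt T\log^2T$, the function
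$$f_\beta=-\frac1\beta\log\sum_z\Big(\sum_y e^{\beta\langle y,\Xi(u_0'+z)+b_0\rangle}\Big)^{-1}$$
is within $O(T\log T/\beta)=o(\sqrt T)$ of the min-max over the nets.

For $l\notin S$, the coefficient of entry $(k,l)$ in the inner product is at most $MT^{-7/8}$ in modulus. The third derivative of $f_\beta$ in that entry is therefore $O(\beta^2T^{-21/8})$. Replace the entries one at a time, using Taylor's formula and the equality of the first two moments (Lindeberg's method; see Chatterjee, 2006). The total change is $O(T^2\beta^2T^{-21/8})=o(\sqrt T)$.

*Gaussian comparison.* Let $\mathbf G$ be a standard Gaussian matrix. For compact index sets and continuous $\psi$, Gordon's inequality (Gordon, 1985; Thrampoulidis et al., 2015) states that
$$\mathbb E\min_z\max_y\big[\langle y,\mathbf Gz\rangle+g\|y\|\|z\|+\psi(y)\big]\ge\mathbb E\min_z\max_y\big[\|z\|\langle G,y\rangle+\|y\|\langle G',z\rangle+\psi(y)\big].$$
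Apply it conditionally on the columns in $S$, with $\psi(y)=\langle y,\Xi u_0'+b_0\rangle$. The term containing $g$ costs at most 1, so
$$\mathbb Ef\ge\bar h(u_0,b_0)-\operatorname{wd}(\mathcal Z)-o(\sqrt T).$$
Finally, $\operatorname{wd}(\mathcal Z)\le(\|u_0''\|+1/T)\sqrt{n_2}$. Since $\|u'\|_1\le T^{3/8}$, also $\operatorname{wd}(\mathcal Z)\le\operatorname{wd}(\mathcal U)+O(T^{3/8}\sqrt{\log T})$. ∎

We will bound $\bar h$ with test vectors. Suppose that $\mathcal Y$ is the intersection of the unit ball with a convex set $\mathcal C$ containing $0$. If $y\in\mathcal C$ is random and $\mathbb E\|y\|^2\le1$, then
$$\mathbb Eh(x)\ge\mathbb E\langle y,x\rangle-\big(\operatorname{Var}(\|y\|^2)\,\mathbb E\|x\|^2\big)^{1/2}.\tag{7.6}$$
Indeed, $y/\max(1,\|y\|)$ belongs to $\mathcal Y$, and its distance from $y$ is at most $\big|\|y\|^2-\mathbb E\|y\|^2\big|$.

#### 7.2.3. Independent background

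In this subsection, $Z$ is the trajectory of the isolated circuit and $\Xi$ is an independent $T\times n$ matrix as above, with $n\le2T$. Let $V$ be the $T\times(1+|A|)$ matrix with columns $\mathbf 1$ and $Z(A)$. The usual net argument gives $\|\Xi\|\le C\sqrt T$ with probability at least $1-e^{-T}$.

Let $\mathcal Y_M$ be the set of $y\in D$ that satisfy $\|y\|\le1$ and $\|y\|_\infty\le M/\sqrt{\kappa T}$, and are supported on complete cycles of length at most $M$. Put $h_M(x)=\max_{y\in\mathcal Y_M}\langle y,x\rangle$.

**Lemma 2.** *There are $M,c_2,c_3>0$ such that each of the following holds with probability at least $1-e^{-c_3T}$.*

*(a) If $n\le(\kappa-\alpha)T$, then $h_M(\Xi u+V\theta)\ge c_2\sqrt T$ whenever $\|u\|^2+\|\theta\|^2=1$.*

*(b) If $n=\lceil(\kappa+\alpha)T\rceil$ and $m\in[p/2,1]^n$ is deterministic, then $\|(\sigma\Xi+\mathbf 1m^\top)^\top y\|\ge c_2\sqrt T$ for all unit $y\in D$ with $Z(A)^\top y=0$. The constants do not depend on $m$.*

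*Proof of (a).* Let $\gamma>0$ be small. By (7.5) and dominated convergence, we can choose $M\ge3$ so that $\bar Y=Y\,\mathbb I\{\tau\le M,\|Y\|\le M\}$ satisfies
$$\mathbb E\langle\bar Y,G\rangle\ge(\kappa-\gamma)\mathbb E\tau,\qquad\|\mathbb E\mathsf V^\top\bar Y\|\le\gamma\,\mathbb E\tau.$$
For $G\in\mathbb R^T$, let $\bar y$ be the concatenation of the vectors $\bar Y$ of the complete cycles, extended by zero. By (7.2), outside an exponentially unlikely set of trajectories,
$$\mathbb E_G\langle\bar y,G\rangle\ge(\kappa-2\gamma)T,\qquad\|V^\top\mathbb E_G\bar y\|\le2\gamma T,\qquad\mathbb E_G\|\bar y\|^2\le(\kappa+\gamma)T.$$
We may also require that each type $(\xi,\pm)$ occurs at least $cT$ times, with $c$ independent of $\gamma$ and $M$. Fix such a trajectory. Take $\mathcal Y=\mathcal Y_M$, and put $s=\|u''\|$ and $x=\Xi u'+sG+V\theta$.

Use (7.6) with $y=\bar y/\sqrt{(\kappa+\gamma)T}$. This vector is independent of $\Xi$. Its blocks are independent and bounded, so $\operatorname{Var}(\|y\|^2)=O(1/T)$. We obtain
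$$\bar h(u,V\theta)\ge(s\sqrt\kappa-C\gamma)\sqrt T,\tag{7.7}$$
where $C$ depends only on $\kappa$.

For a second bound, take $y_t=\pm T^{-1/2}\,\mathbb I\{\pm x_t>0\}$ in the first bin of each cycle of type $(\xi,\pm)$, and $y_t=0$ elsewhere. This vector belongs to $\mathcal Y_M$. Let $\zeta$ be a coordinate of $\Xi u'+sG$; it is centered with variance $\|u\|^2$. By (7.1) and (7.3),
$$\bar h(u,V\theta)\ge c\sqrt T\sum_\xi\mathbb E|\zeta+\theta(\xi)|\ge c_0\sqrt T,\tag{7.8}$$
where $c_0$ does not depend on $\gamma$ or $M$.

Put $\chi=\sqrt{1-\alpha/\kappa}<1$. By (7.7), $s\sqrt n\le\chi(\bar h+C\gamma\sqrt T)$. Apply Lemma 1 with $\mathcal U$ the unit ball and $\mathcal B=\{V\theta:\|\theta\|\le1\}$. Together with (7.8), it gives
$$h_M(\Xi u+V\theta)\ge\bar h-s\sqrt n-\gamma\sqrt T\ge\big((1-\chi)c_0-(C+1)\gamma\big)\sqrt T.$$
Choosing $\gamma$ small proves (a).

*Proof of (b).* Put $\lambda=\langle\mathbf 1,y\rangle$. We must bound $\|\sigma\Xi^\top y+\lambda m\|$ from below. We have $\|\Xi\|\le C\sqrt T$ and $\|m\|\ge p\sqrt{\kappa T}/2$. The bound therefore holds if $|\lambda|$ exceeds a suitable constant $\Lambda$. The remaining vectors $y$ lie in
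$$\mathcal U=\{y\in D:\|y\|=1,\ \|V^\top y\|\le\Lambda\},$$
which we may assume nonempty.

For $y\in\mathcal U$, we have $\langle y,G\rangle\le\|\Pi_D(G+V\theta^*)\|+\Lambda\|\theta^*\|$. By (7.2), outside an exponentially unlikely set of trajectories, $\mathbb E_G\|\Pi_D(G+V\theta^*)\|^2\le(\kappa+\gamma)T$. For the other trajectories,
$$\operatorname{wd}(\mathcal U)\le\sqrt{(\kappa+\gamma)T}+O(1).$$

Apply Lemma 1 to $\Xi^\top$, with $\mathcal B=\{\lambda m/\sigma:|\lambda|\le\Lambda\}$ and $\mathcal Y=\{x\in\mathbb R^n:\|x\|\le1,\ \|x\|_\infty\le2L/\sqrt n\}$. For $u\in\mathcal U$, the coordinates $\zeta_j$ of $\Xi^\top u'+\|u''\|G$ are independent and identically distributed. They are centered, with variance 1 and bounded fourth moment.

Let $\bar\zeta_j$ be $\zeta_j\mathbb I\{|\zeta_j|\le L\}$ minus its mean. Using $\bar\zeta/\sqrt n$ in (7.6) gives, for a large constant $L$,
$$\bar h(u,b)\ge\sqrt n\,\mathbb E\big[\zeta_1^2\,\mathbb I\{|\zeta_1|\le L\}\big]-O(1)\ge(1-\gamma)\sqrt n.$$
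Since $h(x)\le\|x\|$, we conclude that
$$\|\Xi^\top y+\lambda m/\sigma\|\ge\big((1-\gamma)\sqrt{\kappa+\alpha}-\sqrt{\kappa+\gamma}-2\gamma\big)\sqrt T.$$
The coefficient is positive for small $\gamma$. ∎

#### 7.2.4. Recurrent background

Consider now an $\eta$-embedding with $\eta\le1/6$. Attach an independent uniform variable $U_t(j)$ to each bin $t$ and background neuron $j$. For a trajectory $z\in\{0,1\}^{T\times F}$, construct $X^z$ by forcing the circuit to follow $z$ and setting
$$X^z_t(j)=\mathbb I\{U_t(j)\le\phi(v_{t-1}(j))\}$$
in the background. Put $X^\circ_t(j)=\mathbb I\{U_t(j)\le p\}$ and $\Xi=(X^\circ(B)-p)/\sigma$.

The network can be realized as $X^Z$, where $\mathbb P(Z=z\mid U)$ is the product of the transition probabilities of the circuit neurons along $X^z$. Their potentials differ from those of the isolated circuit by at most $\eta/2$. Since $\log\phi$ and $\log(1-\phi)$ are 1-Lipschitz,
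$$\mathbb P(Z=z\mid U)\le e^{\eta|F|T}\,\mathbb P_{\mathrm{isolated}}(Z=z).\tag{7.9}$$

**Lemma 3.** *Let $\gamma>0$. If $\eta$ is small enough in terms of $\gamma,p,|F|$, then for every $B\subset I-F$ with $|B|\le2T$ there is a deterministic $m\in[p/2,1]^B$ such that*
$$\mathbb P\Big(\max_z\|X^z(B)-\sigma\Xi-\mathbf 1m^\top\|>\gamma\sqrt T\Big)\le e^{-T}.$$

*Proof.* We use the martingale method for weakly dependent variables (see Kontorovich and Ramanan, 2008), keeping track of the small variance of $X^z-X^\circ$.

*Influences.* For a background neuron $j$ and two histories $x,x'$, the probabilities that $j$ spikes in bin $t$ differ by at most
$$\sum_{\ell\ge1}\sum_{k\in I}Q_\ell(k,j)\,\mathbb I\{x_{t-\ell}(k)\ne x'_{t-\ell}(k)\},\tag{7.10}$$
where $Q_\ell(k,j)=2^{-\ell}|\omega_{k\to j}|$ for $k\ne j$, and $Q_\ell(j,j)=\eta\ell2^{-\ell}$.

To check this, first change the train of $j$. Suppose that the most recent disagreement is at lag $\ell$ and that the window changes. Both windows then have length at least $\ell-1$, so both potentials have modulus at most $\eta\ell2^{1-\ell}$. As $\phi'\le1/4$, the probability changes by at most $Q_\ell(j,j)$. Next change the other trains. A spike at lag $\ell$ enters (4.1) with a factor of at most $2^{-\ell}$, which gives the remaining terms.

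Regard $Q$ as a matrix indexed by the sites $\{1,\dots,T\}\times I$, with rows for the influenced site and zero rows in $F$. Its row and column sums are at most $3\eta$. Hence $\|Q\|\le3\eta$, and $\Gamma=\sum_{k\ge1}Q^k$ satisfies $\|\Gamma\|\le6\eta$.

Consider two copies that share their uniform variables, but may be forced to differ on a set $S$ of sites. By (7.10) and induction on time, their probabilities of disagreement outside $S$ are bounded by the vector $\Gamma\mathbf 1_S$.

*Means.* Let $\mu^z=\mathbb EX^z(B)$, and let $\mu^0$ correspond to a silent circuit. The preceding observation gives
$$\|\mu^z-\mu^0\|_F\le6\eta\sqrt{|F|T}.$$
Put $m_j=\mu^0_T(j)$. By (4.2), $m_j\ge p-\eta/8\ge p/2$ for small $\eta$.

The number $m_j$ is also the mean in bin $t$ of the same system started in bin $t-T$. Couple the system started in bin $0$ with one started earlier. Let $\pi_t$ be the supremum of their probability of disagreement in bin $t$, over neurons and earlier starting times, and set $\pi_t=1$ for $t\le0$. By (7.10),
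$$\pi_t\le\eta\sum_{\ell\ge1}(\ell+1)2^{-\ell}\pi_{t-\ell}.$$
Summing gives $\sum_{t=1}^T\pi_t\le3\eta\sum_{t=1}^T\pi_t+8\eta$, so this sum is at most $16\eta$. Therefore
$$\|\mu^0-\mathbf 1m^\top\|_F\le16\eta\sqrt{2T}.$$

*Fluctuations.* Fix $z$ and a matrix $\Theta$ supported on the columns $B$, with $\|\Theta\|_F=1$. Let $W=X^z-X^\circ$. Reveal the uniform variables site by site in time order. The martingale increment of $\langle\Theta,W\rangle$ at site $e$ is $\Theta_e\zeta_e+\zeta'_e$, where both terms are conditionally centered.

The variable $\zeta_e$ is the centered version of $W_e$. It has modulus at most 1 and conditional variance at most $\eta$. The variable $\zeta'_e$ comes from later sites, which depend on $U_e$ only through $X^z_e$. Thus $|\zeta'_e|\le b_e:=(\Gamma^\top|\Theta|)_e$, and $\sum_eb_e^2\le36\eta^2$.

Put $L=\frac12\log(1/\eta)$. Conditionally on the earlier sites,
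$$\mathbb Ee^{\lambda\zeta_e}\le\min\{e^{|\lambda|},\exp(\eta\lambda^2e^{|\lambda|})\}\le e^{\lambda^2/L}.$$
Here the first bound is used for $|\lambda|\ge L$ and the second for $|\lambda|\le L$. By the Cauchy–Schwarz inequality and Hoeffding's lemma, the increment has conditional moment generating function at most $\exp(\lambda^2(2\Theta_e^2/L+b_e^2))$. Consequently,
$$\mathbb P(\langle\Theta,W-\mathbb EW\rangle>x)\le e^{-x^2/(4\varsigma)},\qquad\varsigma=2/L+36\eta^2.$$

The operator norm is at most twice the maximum of $\langle\Theta,\cdot\rangle$ over a set of $9^{3T}$ rank-one matrices of norm one. There are $2^{|F|T}$ trajectories $z$, and $\varsigma\to0$ as $\eta\to0$. For small $\eta$, a union bound therefore gives $\|W(B)-\mathbb EW(B)\|\le\gamma\sqrt T/2$ for all $z$, with probability at least $1-e^{-T}$. The lemma follows from
$$X^z(B)-\sigma\Xi-\mathbf 1m^\top=\big(W(B)-\mathbb EW(B)\big)+\big(\mu^z-\mathbf 1m^\top\big).\qquad∎$$

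#### 7.2.5. Existence and separation

Take $M,c_2,c_3$ from Lemma 2, with $c_3\le1$. Choose $\eta$ so that $\eta|F|\le c_3/2$ and Lemma 3 holds with $\gamma=\sigma c_2/2$. By (7.9), the conclusions of Lemma 2 and the bound $\|\Xi\|\le C\sqrt T$ hold in the coupled network, outside an exponentially unlikely event. Outside another such event,
$$X(B)=\sigma\Xi+\mathbf 1m^\top+\mathcal E,\qquad\|\mathcal E\|\le\sigma c_2\sqrt T/2.$$

*Existence.* For $w=(w_A,w_B)\ne0$, put $u=\sigma w_B$ and $\theta=(\langle m,w_B\rangle,w_A)$. Scale $w$ so that $\|u\|^2+\|\theta\|^2=1$. Then $X(R)w=\Xi u+V\theta+\mathcal Ew_B$ has norm at most $C\sqrt T$. By Lemma 2(a), some $y\in\mathcal Y_M$ satisfies
$$\langle y,X(R)w\rangle\ge c_2\sqrt T/2.$$

Suppose that $w$ errs in $k$ bins. Cycles without an error make a nonpositive contribution to this inner product. The other cycles in the support of $y$ contain at most $Mk$ bins. Hence
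$$c_2\sqrt T/2\le\frac M{\sqrt{\kappa T}}\sqrt{Mk}\;C\sqrt T,$$
and so $k\ge cT$.

*Separation.* Adding regressors preserves separation, so we may assume that $|B|=\lceil(\kappa+\alpha)T\rceil$. If $y\in D$ is a unit vector with $X(A)^\top y=0$, Lemma 2(b) gives $\|X(B)^\top y\|\ge c_2\sqrt T/2>0$. The conclusion follows from (5.1).

There are finitely many choices of $A$, so the constants can be chosen to work for all of them. ∎

### 7.3. Proof of Theorem 3

#### 7.3.1. Explicit value

Let $K=\infty$. A cycle of the one-neuron circuit has $\ell$ silent bins followed by a spike with probability $pq^\ell$, and $\mathbb E\tau=1/p$. For $\ell\ge1$, its cone is generated by the vectors $\mathbf 1_{\{1,\dots,k\}}$ with $k<\ell$, and by $-\mathbf 1_{\{1,\dots,\ell\}}$. Omitting the final coordinate, which vanishes, it equals
$$D_\ell=\{y_1\ge\dots\ge y_\ell,\ y_\ell\le0\}.$$

Let $\mathcal M_\ell=\{y_1\ge\dots\ge y_\ell\}$ and $\mathcal M_\ell^+=\mathcal M_\ell\cap\{y_\ell\ge0\}$. The wall $\mathcal M^+_{\ell-1}\times\{0\}$ divides $\mathcal M_\ell$ into $D_\ell$ and $\mathcal M^+_\ell$. The point $\Pi_{\mathcal M_\ell}x$ lies in one of these two parts and is the projection of $x$ onto that part. The projection onto the other part lies on the wall, because the distance to $x$ decreases along the segment towards $\Pi_{\mathcal M_\ell}x$. Therefore
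$$\|\Pi_{D_\ell}x\|^2=\|\Pi_{\mathcal M_\ell}x\|^2+\|\Pi_{\mathcal M^+_{\ell-1}\times\{0\}}x\|^2-\|\Pi_{\mathcal M^+_\ell}x\|^2.$$

For an exchangeable square-integrable vector $x$ with running means $\bar x_k=(x_1+\dots+x_k)/k$, Soloff et al. (2019, Corollaries 3.1 and 3.5) prove that
$$\mathbb E\|\Pi_{\mathcal M_\ell}x\|^2=\sum_{k\le\ell}\mathbb E\bar x_k^2,\qquad\mathbb E\|\Pi_{\mathcal M_\ell^+}x\|^2=\sum_{k\le\ell}\mathbb E(\bar x_k)_+^2.$$
Taking $x=G+\lambda\mathbf 1$, we find
$$\mathbb E\|\Pi_{D_\ell}(G+\lambda\mathbf 1)\|^2=\sum_{k<\ell}\frac1k+(\ell-1)\lambda^2+\mathbb E\Big(\frac g{\sqrt\ell}-\lambda\Big)_+^2.$$

Multiply by $p^2q^\ell$ and sum over $\ell$. The identities
$$\sum_{\ell\ge1}q^\ell\sum_{k<\ell}\frac1k=\frac qp\log\frac1p,\qquad\sum_{\ell\ge1}(\ell-1)q^\ell=\frac{q^2}{p^2}$$
give (5.2). The minimum in (5.2) is nonnegative, and $\lambda=0$ gives the value $\frac12p^2\log(1/p)$. This proves the two bounds.

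For $K=2$, the windows are single bins and $D$ is a product of half-lines. Then $\Phi(\lambda)=q^2\mathbb E(g+\lambda)_+^2+pq\,\mathbb E(g+\lambda)_-^2$. At $p=1/2$ this equals $(1+\lambda^2)/4$.

#### 7.3.2. Long memory

The cycles with memory bounds $K$ and $\infty$ can be coupled to coincide, together with their cones, on $\{\tau\le K\}$. The tails of $\tau$ are uniformly exponential and projections do not increase norms. Hence the functions $\Phi$ converge locally uniformly as $K\to\infty$. Since (7.4) is uniform in $K$, their minima converge.

#### 7.3.3. Unconnected neuron and outgoing synapse

Use the two-sided stationary version of the isolated circuit. Let $(Y_t)$ be obtained by projecting $G+V\theta$ onto the cone of each interspike interval of $i$. The cone of a cycle is the product of these cones. The renewal-reward formula therefore gives
$$\Phi=\mathbb EY_0^2,\qquad\partial_{\theta_0}\Phi=2\mathbb EY_0,\qquad\partial_{\theta_j}\Phi=2\mathbb E[Y_0X_0(j)].$$

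Suppose that $i$ receives no synapse. Its spikes are then independent Bernoulli variables, and $\Phi(\lambda,0)$ is the function of the one-neuron circuit. Thus $\kappa_i(\emptyset)=\kappa_0$. From now on take $\theta=(\lambda^*,0)$, where $\lambda^*$ minimizes that function, so that $\mathbb EY_0=0$. By convexity,
$$\kappa_i\le\kappa_0,\quad\text{with equality if and only if }\mathbb E[Y_0X_0(j)]=0\text{ for all }j\ne i.\tag{7.11}$$

If $i$ also sends no synapse, then $Y_0$ is independent of $X_0(j)$, and equality holds.

If $K=2$, then $Y_0=\mathbb I\{X_0(i)=0\}\,\psi(G_0,X_1(i))$ for some function $\psi$. The second factor is independent of the history up to bin $0$. It is centered, because $\mathbb EY_0=0$. So equality holds in this case too.

Now let $K=\infty$ and consider the circuit $i\to j$. Condition on the event that the last spike of $i$ up to bin $0$ is in bin $-k$, which has probability $pq^k$. If $k=0$, then $Y_0=0$. If $k\ge1$, then $Y_0$ depends only on $G$ and the future spikes of $i$, so it is conditionally independent of $X_0(j)$. Let $f_k$ and $e_k$ be the conditional means of $Y_0$ and $X_0(j)$. Then
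$$\sum_{k\ge1}pq^kf_k=0,\qquad\mathbb E[Y_0X_0(j)]=\sum_{k\ge1}pq^kf_ke_k.\tag{7.12}$$

*The sequence $f_k$ is non-increasing and not constant.* Increasing $k$ by one adds an observation at the left end of the interval. Let $(y_0,y)$ and $y'$ be the projections with and without this observation. Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. The vectors $(y_0,y\wedge y')$ and $y\vee y'$ are feasible for the two problems, and the sum of their squared errors is the same as for the projections. Uniqueness of the projection gives $y\le y'$. Hence $f_{k+1}\le f_k$.

With positive probability, $i$ spikes in bin $1$ and $x=G+\lambda^*\mathbf 1$ satisfies $x_{-1}<x_0<0$. On this event, $Y_0=x_0$ for $k=1$, while $Y_0=(x_{-1}+x_0)/2$ for $k=2$. Thus $f_2<f_1$.

*The sequence $e_k$ is strictly monotone.* Shift time so that $i$ spikes in bin $0$, and hold it silent afterwards. Since $j$ does not act on $i$, we have $e_k=\mathbb E\phi(v_{k-1}(j))$ for this process. The potential $v_0(j)$ is either zero or has the sign of $\omega^F_{i\to j}$. By (4.1), at each later step it is either halved or reset to zero. At every step it is nonzero with positive probability. So $e_k$ is strictly decreasing for an excitatory synapse and strictly increasing for an inhibitory one.

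By (7.12),
$$\mathbb E[Y_0X_0(j)]=\frac1{2q}\sum_{k,l\ge1}p^2q^{k+l}(f_k-f_l)(e_k-e_l)\ne0.$$
Hence $\kappa_i<\kappa_0$ by (7.11). By Section 7.3.2, the strict inequality persists for all large finite $K$. ∎

### 7.4. Proof of Theorem 4

Choose $\alpha$ smaller than half the distance from $\rho$ to $\{\kappa_i,\kappa_0\}$, and take $\eta,c$ from Theorem 2. Let $B=I-\{i,j\}$ and $R=B\cup\{j\}$.

Since $\rho>\kappa_i$, the sample is separated for $R$ and for every $R-\{k\}$ with $k\in B$, outside an event of probability $Ne^{-cT}$. All these fits coincide, so no background neuron is selected.

If $\rho>\kappa_0=\kappa_i(\emptyset)$, the sample is also separated for $R-\{j\}=B$, with probability tending to one. The estimated neighborhood is then empty.

If $\rho<\kappa_0$, Theorem 2(1) applies to $B$, and the ML estimator $\hat w$ with these regressors exists. If $\hat w\neq0$, it errs in at least $cT$ bins. In each of them the window is nonempty and
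$$|\hat P_t(B)-\hat P_t(R)|=|\hat P_t(B)-X_t(i)|\ge\min(p,q).$$
If $\hat w=0$, the same inequality holds in every bin with a nonempty window. There are at least $cT$ such bins, because any nonzero vector errs in that many. In both cases, $j$ is selected for every $\epsilon<\epsilon_0:=c\min(p,q)^2$. ∎

## 8. Final remarks

The likelihood of the model factorizes over postsynaptic neurons, but the existence of each maximizer depends on more than the incoming weights. A neuron driven by $i$ carries information about the time since the last spike of $i$. With long memory, this information helps a weight vector to interpolate the spike train. With a memory of one bin, it does not. This accounts for both the shift of the threshold and the reversed synapse.

The results have limits. Theorem 1 covers arbitrary bounded coupling but gives only the order of the recording length. Theorem 2 allows arbitrary weights in a fixed circuit, but its precision $\alpha$ requires a correspondingly weak background, and we have not computed the admissible $\eta$. We do not determine the exact threshold of a strongly coupled background, whose temporal correlations should enter the formula. The accuracy of the estimator when it exists and $N$ is proportional to $T$ also remains open.

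## References

Albert, A., Anderson, J.A., 1984. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71.

Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A., 2014. Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.

Boucheron, S., Lugosi, G., Massart, P., 2013. *Concentration Inequalities*. Oxford University Press.

Candès, E.J., Sur, P., 2020. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics* 48.

Chardon, H., Lerasle, M., Mourtada, J., 2024. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chatterjee, S., 2006. A generalization of the Lindeberg principle. *Annals of Probability* 34.

Cover, T.M., 1965. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* 14.

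De Santis, E., Galves, A., Nappo, G., Piccioni, M., 2022. Estimating the interaction graph of stochastic neuronal dynamics by observing only pairs of neurons. *Stochastic Processes and their Applications* 149.

Duarte, A., Galves, A., Löcherbach, E., Ost, G., 2019. Estimating the interaction graph of stochastic neural dynamics. *Bernoulli* 25.

Ferreira, R.F., Pacola, M.E., Schiavone, V.G., Pena, R.F.O., 2024. Consistent model selection for estimating functional interactions among stochastic neurons with variable-length memory. arXiv:2411.08205.

Galves, A., Löcherbach, E., 2013. Infinite systems of interacting chains with memory of variable length: a stochastic model for biological neural nets. *Journal of Statistical Physics* 151.

Gardner, E., 1988. The space of interactions in neural network models. *Journal of Physics A* 21.

Gordon, Y., 1985. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50.

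Kabluchko, Z., Vysotsky, V., Zaporozhets, D., 2017. Convex hulls of random walks, hyperplane arrangements, and Weyl chambers. *Geometric and Functional Analysis* 27.

Kontorovich, L., Ramanan, K., 2008. Concentration inequalities for dependent random variables via the martingale method. *Annals of Probability* 36.

Langford, J., Shawe-Taylor, J., 2002. PAC-Bayes and margins. *Advances in Neural Information Processing Systems* 15.

Mallory, M.E., Huang, K.H., Austern, M., 2025. Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. arXiv:2502.15752.

Memmesheimer, R.-M., Rubin, R., Ölveczky, B.P., Sompolinsky, H., 2014. Learning precisely timed spikes. *Neuron* 82.

Oymak, S., Tropp, J.A., 2018. Universality laws for randomized dimension reduction, with applications. *Information and Inference* 7.

Rubin, R., Monasson, R., Sompolinsky, H., 2010. Theory of spike timing based neural classifiers. *Physical Review Letters* 105.

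Soloff, J.A., Guntuboyina, A., Pitman, J., 2019. Distribution-free properties of isotonic regression. *Electronic Journal of Statistics* 13. Numbering as in arXiv:1812.04249.

Thrampoulidis, C., Oymak, S., Hassibi, B., 2015. Regularized linear regression: a precise analysis of the estimation error. *Proceedings of the 28th Conference on Learning Theory*.
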